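\documentclass[12pt]{article}

\usepackage[british]{babel}
\usepackage{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\mf}{\mathrm{mf}}
\newcommand{\E}{\mathbf E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Short Proof of the Performance Criterion for Multifidelity
Likelihood-Free Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multifidelity likelihood-free inference saves computation by simulating a cheap
model and correcting the result with a random number of expensive simulations.
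For a Poisson number of corrections, Prescott, Warne and Baker determined exactly
when this outperforms importance sampling with the expensive model alone.
We give a short, self-contained proof of their theorem.
Given the cheap simulation, the multifidelity weighting is a constant plus a
compound Poisson sum.
One count of the terms in that sum and its square gives the mean and variance of
the weighting, and the theorem follows by integration.
The optimal allocation of simulations then comes from the Cauchy--Schwarz
inequality.
\end{abstract}

\section{Introduction}

Many stochastic models in the sciences can be simulated although their
likelihoods cannot be evaluated.
Bayesian calibration of such a model requires a large number of simulations, whose
cost often decides whether the calibration is feasible.
\emph{Multifidelity} methods, surveyed by \citet{Peherstorfer2018}, move part of
this work to a cheaper approximate model.
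The saving in time has to be weighed against the variance introduced by correcting
the approximation.

In approximate Bayesian computation (ABC), \citet{Prangle2016} analysed this
trade-off for simulations that are abandoned at random, and \citet{Prescott2020}
did so for low-fidelity decisions that are checked at random.
\citet{Prescott2021} extended the second approach to arbitrary likelihood-free
weightings.
Their main result, Theorem~5, compares multifidelity and high-fidelity importance
sampling when the number of high-fidelity simulations per iteration is
Poisson.\footnote{Numbering and comparisons refer to the arXiv version of December
2021.}
Its proof, the only one known to us, fixes that number and expands the square of
the multifidelity weighting.
The expansion is regrouped into four terms, averaged over the number of
simulations, and regrouped again, after which a variance and a squared bias are
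recombined.
Unbiasedness is supplied by a separate proposition.

In this paper, we show that the expansion and the regroupings can be omitted.
The low-fidelity weighting is a conditionally constant shift, so it drops out if
we compute the variance in place of the second moment.
What remains is a compound Poisson sum, and its variance is the mean number of
terms times the \emph{uncentred} second moment of one term.
This uncentred moment is precisely the quantity that appears in the theorem.
Unbiasedness comes out of the same calculation.

The ingredients are classical, and the contribution is the shorter route to the
theorem.
The compound Poisson variance formula is a case of Campbell's theorem
\citep[Section~3.2]{Kingman1993}.
The closest use of it that we know is by \citet[Example~8]{Vihola2018}, who
considers Poisson numbers of multilevel corrections in a framework extending that
of \citet{Rhee2015}.
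We prove the formula directly, by a count of diagonal and off-diagonal terms that
\citet{Prescott2021} also use for a fixed number of simulations.
Minimising a product of cost and variance by the Cauchy--Schwarz inequality is a
standard device of survey sampling \citep[Chapter~5]{Cochran1977}.

\subsection{Outline}
Section~\ref{s:lf} fixes the setting and the measure of performance.
Section~\ref{s:mf} computes the moments of the multifidelity weighting and states
the main result, Theorem~\ref{thm:main}, with its consequences for optimal
allocation.
\emph{The whole proof of Theorem~\ref{thm:main} consists of
Proposition~\ref{prop:moments} and Appendix~\ref{a:main}}, and uses no cited
result.
Section~\ref{s:eg} gives an example concerning the interpretation of the
performance measure, and Section~\ref{s:end} concludes.

\section{Likelihood-free inference}
\label{s:lf}

Let $\pi$ be a prior density for a parameter $\theta$, and let $G(\theta)$ be a
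real-valued quantity of interest.
A high-fidelity model produces output $\mathbf y_\hi \sim f_\hi(\cdot\mid\theta)$,
possibly a batch of runs, which is scored against the data by a real-valued
\emph{weighting} $\omega_\hi(\theta,\mathbf y_\hi)$.
ABC, synthetic likelihood and pseudo-marginal methods correspond to different
weightings.
The function $L_\hi(\theta)=\E(\omega_\hi\mid\theta)$ stands in for the
likelihood, and the target is
\[
\bar G_\hi=\frac1Z\int G L_\hi\,\pi\dd\theta,
\qquad
Z=\int L_\hi\,\pi\dd\theta .
\]
We take the expectations in these definitions to converge absolutely, with $Z>0$,
and write $\Delta(\theta)=G(\theta)-\bar G_\hi$.

\subsection{Importance sampling and its performance}

Fix a proposal density $q$ that is positive wherever $\pi$ is.
In each iteration, a sampler draws $\theta\sim q$, spends a time $C\geq0$
simulating a weighting $\omega$, and records the weight
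$w=\omega\,\pi(\theta)/q(\theta)$.
Iterations are independent and identically distributed.
Only simulation time is counted, and weights are assumed integrable.
Given a budget $t$, the sampler stops at the first iteration, $N_t$, at which the
total cost reaches $t$.
It returns
\[
\hat G_t=\sum_{i=1}^{N_t}w_iG(\theta_i)\bigg/\sum_{i=1}^{N_t}w_i ,
\]
or zero if the denominator vanishes.
The \emph{high-fidelity sampler} takes $\omega=\omega_\hi$, so that
$\E(w_\hi)=Z$ and $\E(w_\hi\Delta)=0$.

\citet[Equations~(7), (10) and~(11)]{Prescott2021} quantify performance by
\begin{equation}
\label{eq:K}
\mathcal K=\frac{\E(C)\,\E(w^2\Delta^2)}{\E(w)^2},
\end{equation}
the coefficient of $1/t$ in their expansion of the mean squared error (MSE).
One sampler \emph{outperforms} another if its value of $\mathcal K$ is smaller.
We allow second moments and expected costs to be infinite, with $0\cdot\infty=0$.

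The following standard fact, an instance of the efficiency principle of
\citet{Glynn1992}, explains this measure.
It is not used in any later proof.

\begin{prop}
\label{prop:clt}
Suppose that $\E(w)>0$, $\E(w\Delta)=0$, $\E(w^2\Delta^2)<\infty$ and
$0<\E(C)<\infty$.
Then $\sqrt t\,(\hat G_t-\bar G_\hi)$ converges in distribution to
$\mathcal N(0,\mathcal K)$ as $t\to\infty$.
\end{prop}

\begin{proof}
Write $N=N_t$.
Since $\sum_{i<N}C_i<t\leq\sum_{i\leq N}C_i$, the strong law gives $t/N\to\E(C)$
almost surely, and it also gives $N^{-1}\sum_{i\leq N}w_i\to\E(w)$.
Anscombe's theorem \citep[Section~1.3]{Gut2009} states that, for independent,
identically distributed $\xi_i$ with mean zero and finite variance $v$, the sum
$N^{-1/2}\sum_{i\leq N}\xi_i$ tends in distribution to $\mathcal N(0,v)$ whenever
$N/t$ tends in probability to a positive constant.
Take $\xi_i=w_i\Delta(\theta_i)$ and apply Slutsky's lemma to the identity
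\[
\sqrt t\,(\hat G_t-\bar G_\hi)
=\sqrt{\frac tN}\;
\frac{N^{-1/2}\sum_{i\leq N}\xi_i}{N^{-1}\sum_{i\leq N}w_i},
\]
which almost surely holds for all large $t$.
\end{proof}

\section{Multifidelity inference}
\label{s:mf}

\subsection{The multifidelity sampler}

Now suppose that there is also a low-fidelity model,
$\mathbf y_\lo\sim f_\lo(\cdot\mid\theta)$, with its own real-valued weighting,
$\omega_\lo(\theta,\mathbf y_\lo)$.
We abbreviate
\[
x=(\theta,\mathbf y_\lo),
\qquad
\rho(x)=q(\theta)f_\lo(\mathbf y_\lo\mid\theta).
\]
High-fidelity simulations may be coupled to $\mathbf y_\lo$ through any
conditional law $f_\hi(\cdot\mid x)$ whose average over $\mathbf y_\lo$ is
$f_\hi(\cdot\mid\theta)$.

\begin{defn}
Let $\mu(x)>0$ be a given \emph{mean function}.
An iteration of the \emph{multifidelity sampler} draws $x\sim\rho$ and then
$M\sim\mathrm{Poi}(\mu(x))$.
It runs $M$ simulations from $f_\hi(\cdot\mid x)$, with weightings
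$\omega_{\hi,1},\dots,\omega_{\hi,M}$, and uses
\begin{equation}
\label{eq:mf}
\omega_\mf=\omega_\lo+\frac S\mu,
\qquad
S=\sum_{i=1}^M(\omega_{\hi,i}-\omega_\lo).
\end{equation}
Given $x$, the high-fidelity simulations, each taken together with its cost, are
identically distributed and independent of one another and of $M$.
\end{defn}

\subsection{Accuracy of the multifidelity weighting}

Define
\[
\lambda_\hi(x)=\E(\omega_\hi\mid x),
\qquad
\eta(x)=\E\big((\omega_\hi-\omega_\lo)^2\mid x\big).
\]

\begin{prop}
\label{prop:moments}
Given $x$, the weighting $\omega_\mf$ has mean $\lambda_\hi$ and variance
$\eta/\mu$.
\end{prop}

\begin{proof}
Condition on $x$ throughout, so that $\omega_\lo$ and $\mu$ are constants, and put
$d=\lambda_\hi-\omega_\lo$.
The sum $S$ has $M$ terms, each of mean $d$.
Its square has $M$ diagonal terms of mean $\eta$ and, by independence, $M(M-1)$
off-diagonal terms of mean $d^2$.
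A Poisson variable has $\E(M)=\mu$ and $\E(M(M-1))=\mu^2$, so
\begin{equation}
\label{eq:S}
\E(S)=\mu d,
\qquad
\E(S^2)=\mu\eta+\mu^2d^2 .
\end{equation}
Hence $\Var(S)=\mu\eta$, and $\omega_\lo+S/\mu$ has mean $\lambda_\hi$ and
variance $\eta/\mu$.
\end{proof}

The proof applies unchanged when $\eta=\infty$, because the diagonal terms are
non-negative and the others are integrable.

\subsection{Performance of the two samplers}

Let $\bar c_\hi$ and $\bar c_\lo$ be the expected costs of one simulation from
$f_\hi(\cdot\mid\theta)$ and $f_\lo(\cdot\mid\theta)$, averaged over
$\theta\sim q$.
Let $c_\hi(x)$ be the expected cost of one coupled simulation from
$f_\hi(\cdot\mid x)$.
Set $\Delta_q=\Delta\,\pi/q$ and
\[
V_\hi=\int\Delta_q^2\,\E(\omega_\hi^2\mid\theta)\,q\dd\theta,
\qquad
V_\mf=\int\Delta_q^2\,\E(\lambda_\hi^2\mid\theta)\,q\dd\theta
=\int\Delta_q^2\lambda_\hi^2\,\rho\dd x .
\]

\begin{thm}[{\citealp[Theorem~5]{Prescott2021}}]
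\label{thm:main}
The multifidelity sampler outperforms the high-fidelity sampler if and only if
$\mathcal J_\mf[\mu]<\mathcal J_\hi$, where $\mathcal J_\hi=\bar c_\hi V_\hi$ and
\begin{equation}
\label{eq:J}
\mathcal J_\mf[\mu]
=\left(\bar c_\lo+\int\mu c_\hi\,\rho\dd x\right)
\left(V_\mf+\int\Delta_q^2\,\frac\eta\mu\,\rho\dd x\right).
\end{equation}
More precisely, $\mathcal K_\hi=\mathcal J_\hi/Z^2$ and
$\mathcal K_\mf=\mathcal J_\mf[\mu]/Z^2$.
\end{thm}

The two terms in the second factor of~\eqref{eq:J} come from the squared mean and
the variance in Proposition~\ref{prop:moments}.
Increasing $\mu$ reduces the variance term but adds to the cost in the first
factor.
The next two statements resolve this trade-off, and recover Lemma~6 and
Corollary~7 of \citet{Prescott2021}.
So that their formulae are defined, we assume for them that $\bar c_\lo$,
$\bar c_\hi$, $V_\mf$, $V_\hi$ and $c_\hi(x)$ are positive and finite, and that
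$\eta(x)$ is finite.
We write
\[
I=\int|\Delta_q|\sqrt{\eta c_\hi}\;\rho\dd x .
\]

\begin{lem}
\label{lem:opt}
The infimum of $\mathcal J_\mf[\mu]$ over positive mean functions is
$\big(\sqrt{\bar c_\lo V_\mf}+I\big)^2$.
The functional takes this value at
\[
\mu^\star=|\Delta_q|\sqrt{\frac{\eta/V_\mf}{c_\hi/\bar c_\lo}},
\]
where $\Delta_q^2\eta/\mu^\star$ is read as zero at points with $\mu^\star=0$.
\end{lem}

\begin{cor}
\label{cor:exist}
Some positive mean function makes the multifidelity sampler outperform the
high-fidelity sampler if and only if
\[
\sqrt{\frac{\bar c_\lo V_\mf}{\bar c_\hi V_\hi}}
+\frac{I}{\sqrt{\bar c_\hi V_\hi}}<1 .
\]
\end{cor}

Appendix~\ref{a:proofs} proves these three results.

\section{Example: Signed weights and the mean squared error}
\label{s:eg}

Theorem~\ref{thm:main} compares the coefficients $\mathcal K$.
Whenever the MSE has the form $\mathcal K/t+O(t^{-2})$, it therefore compares
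leading terms of the MSE.
Such an expansion needs further hypotheses, however, because multifidelity weights
can be negative and their sum can be close to zero.

Let $\pi=q$ be uniform on $(0,1)$, and let $G$ be the indicator of $\theta>1/2$.
Take $\omega_\hi\equiv1$, $\omega_\lo=y_\lo\sim\mathrm U(0,2)$, $\mu\equiv1$, and
unit cost for every simulation.
Then $Z=\lambda_\hi=1$, $\Delta_q^2=1/4$ and $\int\eta\rho\dd x=1/3$, so
$\mathcal K_\mf=2/3$.

Given $t>2$, choose the integer $n\geq1$ with $2n<t\leq2n+2$.
With positive probability, the first $n$ iterations have $M=1$ and $G=1$, and the
next has $M=n+3$ and $G=0$.
On this event $N_t=n+1$, the first $n$ weights equal one, and the last is
$n+3-(n+2)y_\lo$.
Thus $\hat G_t=n/U$, where $U$ is uniform on $(-1,2n+3)$.
Since $\E(U^{-2})=\infty$, the MSE is infinite for every $t>2$.

The MSE expansion therefore cannot be proved in the generality of
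Theorem~\ref{thm:main}.
The coefficient keeps its meaning through Proposition~\ref{prop:clt}.
This applies to the multifidelity sampler when its expected cost is positive and
both factors in~\eqref{eq:J} are finite, because Proposition~\ref{prop:moments}
gives $\E(w_\mf\Delta)=\E(w_\hi\Delta)=0$.

\section{Discussion}
\label{s:end}

The performance criterion rests on one fact: a Poisson number of corrections
leaves the conditional mean at $\lambda_\hi$ and contributes conditional variance
$\eta/\mu$.
No property of the weightings or of the coupling is needed beyond those in their
definitions.
The Poisson law enters only through $\E(M(M-1))=\mu^2$, which makes the
off-diagonal terms in~\eqref{eq:S} cancel the squared mean.
Appendix~\ref{a:other} records what is left over for other laws.

Our results concern a fixed mean function.
The adaptive algorithm of \citet{Prescott2021} changes $\mu$ as it runs, so its
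iterations are dependent, and we have not analysed it here.

\appendix
\section{Analytical results: Performance of the two samplers}
\label{a:proofs}

\subsection{Theorem~\ref{thm:main}}
\label{a:main}

\begin{proof}
We evaluate the three expectations in~\eqref{eq:K}, noting that
$w\Delta=\Delta_q\omega$.
For the high-fidelity sampler they are $\bar c_\hi$, $V_\hi$ and $Z$, by
definition.
For the multifidelity sampler, the $M$ high-fidelity simulations have expected
total cost $\mu c_\hi$ given $x$, while $\omega_\mf$ has conditional mean
$\lambda_\hi$ and conditional second moment $\lambda_\hi^2+\eta/\mu$ by
Proposition~\ref{prop:moments}.
Averaging over $x\sim\rho$ gives
\begin{align*}
\E(C_\mf)&=\bar c_\lo+\int\mu c_\hi\,\rho\dd x,\\
\E(w_\mf^2\Delta^2)
&=\int\Delta_q^2\left(\lambda_\hi^2+\frac\eta\mu\right)\rho\dd x,\\
\E(w_\mf)&=\int\frac\pi q\,\lambda_\hi\,\rho\dd x=\E(w_\hi)=Z .
\end{align*}
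Hence $\mathcal K_\hi=\mathcal J_\hi/Z^2$ and
$\mathcal K_\mf=\mathcal J_\mf[\mu]/Z^2$.
\end{proof}

\subsubsection{Other distributions for $M$}
\label{a:other}

Suppose that, given $x$, the count $M$ has mean $\mu$ and
$\E(M(M-1)\mid x)=\kappa\mu^2$.
The last term in~\eqref{eq:S} becomes $\kappa\mu^2d^2$, so the variance of
$\omega_\mf$ becomes $\eta/\mu+(\kappa-1)d^2$.
Provided the integrals are finite, the only change to~\eqref{eq:J} is that its
second factor gains the term
\[
\int(\kappa-1)\,\Delta_q^2\,(\lambda_\hi-\omega_\lo)^2\,\rho\dd x .
\]
A binomial count with $M_{\max}$ trials has $\kappa=1-1/M_{\max}$, and a geometric
count has $\kappa=2$.
These are the two variants in Appendix~A of \citet{Prescott2021}, where the
definition of $E_\mf$ should include the factor $\Delta_q^2$.

\subsection{Lemma~\ref{lem:opt}}

\begin{proof}
Put $A=\sqrt{\bar c_\lo V_\mf}+I$.
The two factors in~\eqref{eq:J} are the squared norms of
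\[
\big(\sqrt{\bar c_\lo},\ \sqrt{\mu c_\hi}\big)
\quad\text{and}\quad
\big(\sqrt{V_\mf},\ |\Delta_q|\sqrt{\eta/\mu}\big)
\]
in $\mathbb R\oplus L^2(\rho)$, and the inner product of these vectors is $A$.
The Cauchy--Schwarz inequality, valid for non-negative functions even when the
norms are infinite, gives $\mathcal J_\mf[\mu]\geq A^2$.
At $\mu^\star$ the two factors equal $sA$ and $A/s$, where
$s=\sqrt{\bar c_\lo/V_\mf}$, so their product is $A^2$.
Finally, replacing $\mu^\star$ by the positive function $\mu^\star+\epsilon/c_\hi$
adds $\epsilon$ to the first factor and does not increase the second.
Letting $\epsilon\downarrow0$ shows that the infimum over positive functions is
$A^2$.
\end{proof}

\subsection{Corollary~\ref{cor:exist}}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:opt}, such a mean function exists
exactly when $\big(\sqrt{\bar c_\lo V_\mf}+I\big)^2<\bar c_\hi V_\hi$.
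Divide by the right-hand side and take square roots.
\end{proof}

\end{document}
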